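\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\veps}{\varepsilon}
\newcommand{\ppe}{\textsc{Ppe}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\Large\bf Regret Bounds for Influence Maximization\\ with Many Seeds via Pooled Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We determine how the regret of online influence maximization depends on the number of seeds. For independent cascades on $n$ nodes with edge-level feedback, a learner that may seed any $k$ nodes per round can achieve regret $\tilde O(n\sqrt{nT/k})$ against the best seed set after $T\ge n^3k+nk^5$ rounds. A lower bound matches this up to logarithmic factors for all $k\le n/64$. Thus a larger budget makes learning easier, although it adds exponentially many actions.
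\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ nodes of a network from which a random cascade reaches as many nodes as possible \cite{kkt}. In the online version the edge probabilities have to be learned from the cascades that the learner starts. Regret bounds for independent cascades with edge-level feedback go back to \cite{cwyw}, where they depend on the smallest probability of observing an edge. For $n$ nodes, $m$ edges and $T$ rounds, bounds of $\tilde O((n-k)m^{3/2}\sqrt T)$ and $\tilde O(nm\sqrt T)$ without this parameter were given in \cite{wen} and \cite{wc}. If computation is ignored, independence of the edges yields gap-dependent bounds with leading term $\tilde O(n^2m/\Delta)$ \cite{perrault,liu}, which corresponds to $\tilde O(n\sqrt{mT})$. Recent bounds for semi-bandit learning with general independent variables (\cite{zn}, see also \cite{hg,hks}) are of this order as well when the variables are the edges.

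The optimal regret has remained open (cf.\ Section~3.2 of \cite{valko} and the discussion of tightness in \cite{wen}), and with it the role of the budget~$k$. For $k=1$ the problem is a bandit with $n$ arms and rewards in $[0,n]$, so that regret $O(n\sqrt{nT})$ is possible. One might expect a larger budget to hurt, as there are $\binom nk$ actions, and indeed the bounds of \cite{wen} for stars and rays grow like $\sqrt k$. We know of no general bound that improves with $k$, except through the range $n-k$ of the rewards.

Other work changes the benchmark or the feedback. Online greedy algorithms \cite{sg} compete only with a fraction $1-1/e$ of the optimum, and so give no bound on the regret against the optimum itself. Bounds for node-level feedback \cite{zcsz} apply in our setting, but are larger than those above.
\\

We show that for $k\le n/64$ and $T\ge n^3k+nk^5$ the minimax regret is
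\[
   \tilde\Theta\Big(n\sqrt{nT/k}\Big).
\]
The upper bound holds for all networks and all edge probabilities. It improves on $\tilde O(n\sqrt{mT})$ by a factor of $\sqrt{km/n}$, hence by $\sqrt k$ even in sparse networks.

The starting point is Ortner's algorithm for ergodic Markov decision processes \cite{ortner}. It keeps one pool of observations, assembles from this pool a non-extendible sample path for each policy, and computes confidence intervals for policies instead of transition probabilities. (A similar construction is used in \cite{wdyk}.) Here seed sets take the place of policies, nodes that of state-action pairs, and a sample path is a sequence of cascades. On its own this costs a factor $\sqrt k$, which comes from a union bound over seed sets. The new part of the argument turns this loss into a gain. It rests on the fact that a nearly optimal seed set leaves no node with a marginal value of more than $2n/k$. From this we derive that all but $k$ nodes contribute very little variance to the estimates, and that the remaining nodes can be observed often enough at no extra cost. Like the algorithm of \cite{ortner}, ours loops over all actions and takes exponential time.

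\section{Setting}

Let $V$ be a set of $n\ge2$ nodes. Each ordered pair $e=(u,v)$ of distinct nodes is an \textit{edge} with an unknown probability $p_e\in[0,1]$. Pairs that are not linked have $p_e=0$, so the network need not be known. A \textit{live graph} contains each edge $e$ independently with probability $p_e$. The \textit{cascade} from $S\subseteq V$ consists of the set $A(S)$ of \textit{active} nodes, those reachable from $S$ in the live graph, and of the live edges leaving them. We write
\[
  \pi_S(u):=\Prob\{u\in A(S)\},\qquad f(S):=\frac1n\sum_u\pi_S(u),
\]
and $f(S;p')$ for the value of $f(S)$ under other edge probabilities $p'$.

In each round $t$ the learner chooses a \textit{seed set} $S_t$, which may be any set of $k$ nodes. It then sees the cascade from $S_t$ in a fresh live graph. With $f^*:=\max_{|S|=k}f(S)$, the \textit{regret} is
\[
   R_T:=n\sum_{t=1}^T\big(f^*-f(S_t)\big).
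\]

An \textit{observation} of $u$ is the set of live edges leaving $u$ in a round in which $u$ is active. A cascade can be generated by looking at these edges only after $u$ has become active. We may therefore assume that the observations of each node are read from a list drawn in advance, with all entries independent.

For a confidence parameter $\delta\in(0,1)$ let $L:=\lceil20\ln(2nT/\delta)\rceil$. \textit{With high probability} means with probability at least $1-\frac{\delta}{8T}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Finally, $\E[X;\Ev]$ stands for $\E[X\ind_{\Ev}]$.

\section{Preliminaries on Cascades}

\subsection{Concentration Inequalities}

Besides Hoeffding's inequality we need the following two results.

\begin{lemma}\label{lem:bern}(Bernstein's inequality in the form of Freedman \cite{freedman})
Let $X_1,X_2,\ldots$ be finitely many martingale differences with $|X_j|\le a$, and let $v,x>0$. The probability that $\sum_jX_j\ge\sqrt{2vx}+ax$ while the conditional variances sum to at most $v$ is at most $e^{-x}$.
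\end{lemma}

\begin{lemma}\label{lem:tal}(Talagrand's inequality, Theorem~3 of \cite{massart})
Let $X_1,X_2,\ldots$ be finitely many independent centered random vectors with finitely many coordinates $X_{j,s}\in[-a,a]$. Let $\Gamma:=\max_s|\sum_jX_{j,s}|$ and $v:=\max_s\sum_j\mathrm{Var}(X_{j,s})$. Then with probability at least $1-e^{-x}$,
\[
   \Gamma\le2\,\E\Gamma+\sqrt{8vx}+35ax .
\]
\end{lemma}

\subsection{Concentration of Pooled Sample Paths}\label{sec:pool}

A \textit{pool} with fixed counts $(N_u)$ consists of a list of $N_u$ independent observations for each node $u$. The \textit{sample path} of a set $S$ is built as in \cite{ortner}. We generate cascades from $S$ one after the other, and each node that becomes active takes its first unused observation. The path ends when it cannot be extended, that is, when an active node has no observation left. The same pool is used for all $S$.

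Let $\hat p_e$ be the frequency of $e=(u,v)$ in the list of $u$. For a set $H$ of edges, let $p^H$ agree with $\hat p$ on $H$ and with $p$ elsewhere. The next lemma controls estimates under $p^H$ without any dependence on the number of edges. Its second part combines sample paths with Hoeffding's device of averaging over permutations \cite{hoeffding}.

\begin{lemma}\label{lem:pool}
Fix $S\subseteq V$, a set $H$ of edges, and a positive integer $M\le T$ such that $N_u\ge2M\pi_S(u)+2kL$ for all $u$. Let $\varphi$ be a $[0,1]$-valued function of the cascade from $S$, with mean $\theta$ under $p$ and $\theta^H$ under $p^H$. Set
\[
   \gamma:=\sqrt{2\theta kL/M}+2kL/M .
\]
Then each of the following holds with probability at least $1-(n+2)Te^{-kL}$.
\begin{itemize}
\item[(a)] The sample path of $S$ has at least $M$ cascades, and the average of $\varphi$ over the first $M$ is within $\gamma$ of $\theta$.
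\item[(b)] $|\theta^H-\theta|\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend all lists by infinitely many fresh observations. The construction then gives independent cascades, with values $\varphi_1,\ldots,\varphi_M$. Let $\mathcal B$ be the event that some $u$ is active in $N_u$ or more of them, or that the average of the $\varphi_j$ differs from $\theta$ by more than $\gamma-kL/M$. By Lemma~\ref{lem:bern}, $\Prob(\mathcal B)\le(n+2)e^{-kL}$. This proves (a).

For (b), view the pool as a list of $N_u$ bits for each edge leaving $u$. Permute the list of each edge in $H$ independently and uniformly, and redraw the other lists. The new pool has the same distribution as the old one, and we apply the above construction to it. Let $\varphi^\perp$ be the value of $\varphi$ in the live graph formed by the last bits of the new lists, before extension. Given the old pool, $\varphi^\perp$ has mean $\theta^H$.

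Now condition on the old pool and on the first $j-1$ cascades, and assume that these have not used up any list. The unread parts of the lists are then independent and exchangeable. So their first bits have the same joint distribution as their last bits, and $\varphi_j$ has the same conditional mean as $\varphi^\perp$. It follows that
\[
  \big|\E[\varphi_j\mid\text{old pool}]-\theta^H\big|\le\Prob(\mathcal B\mid\text{old pool}).
\]
Averaging over $j$ gives $|\theta^H-\theta|\le\gamma-kL/M+2\,\Prob(\mathcal B\mid\text{old pool})$. By Markov's inequality, the last probability exceeds $1/M$ with probability at most $M(n+2)e^{-kL}$.
\end{proof}

\subsection{Reverse Reachable Sets and Good Seed Sets}

Following \cite{borgs}, choose a uniformly random \textit{target} node, and let $Z$ be the set of nodes from which it is reachable in the live graph. With $\Ev_S:=\{S\cap Z=\emptyset\}$ we have $f(S)=1-\Prob(\Ev_S)$. For $u\notin Y\subseteq V$ let $q_u(Y)$ be the probability that $u$ has a live edge into $Y$. We define the odds
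\[
   r_e:=\frac{p_e}{1-p_e},\qquad O_u:=\frac{q_u(Z)}{1-q_u(Z)}\ \text{ if }u\notin Z,\qquad O_u:=0\ \text{ if }u\in Z.
\]
Edges with $p_e=1$ are left out of all sums that involve division by $1-p_e$. The variable $O_u$ is almost surely finite, and
\begin{equation}\label{eq:odds}
   \sum_{v\in Z}r_{(u,v)}\le\prod_{v\in Z}\big(1+r_{(u,v)}\big)-1=O_u\qquad\text{if }u\notin Z .
\end{equation}
For $e=(u,v)$ set
\begin{align*}
 y_e(S)&:=\Prob\{\Ev_S,\ u\in A(S),\ v\in Z\},\\
 z_e(S)&:=\Prob\{\Ev_S,\ u\notin Z,\ v\in Z\},\qquad Q_u(S):=\sum_{e\text{ from }u}r_e\,z_e(S)^2 .
\end{align*}
Note that $y_e\le z_e\le1-p_e$. The function $f(S;p)$ is multilinear in $p$. Its derivative $\partial_ef(S)$ is the probability that $e$ is \textit{pivotal}, meaning that $S$ reaches the target with $e$ but not without it. Hence
\begin{equation}\label{eq:russo}
   (1-p_e)\,\partial_ef(S)=y_e(S).
\end{equation}
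So $Q_u/N_u$ bounds the variance that $u$ contributes, to first order, to $f(S;\hat p)$.

We call a seed set $S$ \textit{good} if $f(S)\ge f^*-1/k$.

\begin{lemma}\label{lem:good}
Let $S$ be good. For all nodes $u,v$ and all edges $e$ leaving $u$:
\begin{itemize}
\item[(a)] $\Prob\{\Ev_S,\ v\in Z\}\le2/k$, and in particular $z_e\le2/k$.
\item[(b)] $y_e\le\pi_S(u)\,z_e$.
\item[(c)] $\E O_u\le1$ and $\sum_{e\text{ from }u}r_e(z_e-y_e)\le2/k$.
\item[(d)] If $\pi_S(u)\le\frac12$, then $\E[O_u;\Ev_S]\le4/k$ and $Q_u\le8/k^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $v\notin S$. The events $S\cap Z=\{s\}$ for $s\in S$ are disjoint, so one of them has probability at most $1/k$. Exchanging this $s$ for $v$ shows that $f^*\ge f(S)-1/k+\Prob\{\Ev_S,\ v\in Z\}$.

(b) The event $Z=Y$ depends only on the target and on the edges that end in $Y$. If it occurs and $S\cap Y=\emptyset$, the cascade from $S$ uses only edges inside $V\setminus Y$. Therefore
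\begin{equation}\label{eq:condZ}
  \Prob\{u\in A(S)\mid Z\}\le\pi_S(u)\qquad\text{on }\Ev_S,
\end{equation}
which gives the claim.

(c) Condition on the target and on all edges not leaving $u$. Let $Z'$ be the set of nodes that reach the target along these edges. If $u$ is the target, then $O_u=0$. Otherwise $u\in Z$ has probability $q_u(Z')$, and $u\notin Z$ implies $Z=Z'$. In both cases the conditional mean of $O_u$ is at most the conditional probability of $u\in Z$. This gives $\E O_u\le1$. The event $\{\Ev_S,\ u\notin A(S)\}$ does not depend on the edges leaving $u$, so that also
\begin{equation}\label{eq:inactive}
  \E[O_u;\ \Ev_S,\ u\notin A(S)]\le\Prob\{\Ev_S,\ u\in Z\}\le2/k .
\end{equation}
The second claim now follows from \eqref{eq:odds}.

(d) By \eqref{eq:condZ}, the left side of \eqref{eq:inactive} is at least $\frac12\E[O_u;\Ev_S]$. By (a) and \eqref{eq:odds}, $Q_u\le\frac2k\E[O_u;\Ev_S]$.
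\end{proof}

Nodes that are active with probability above $\frac12$ can have larger $Q_u$. The next lemma limits their joint effect. For $\rho\ge1$ let
\[
   w_u(S,\rho):=\E\big[\min\{O_u,\rho\};\Ev_S\big].
\]
The proof starts from an analogue of the Wald identity for epidemics \cite{ball}.

\begin{lemma}\label{lem:boundary}
For good $S$, any $B\subseteq V$, and $1\le\rho\le2k^2$,
\[
   \sum_{u\in B}w_u(S,\rho)\lesssim1+\frac{|B|}k+\sqrt{\frac{\rho L|B|}k}.
\]
\end{lemma}

\begin{proof}
Let $W_u:=1/(1-q_u(Z))$ for $u\notin Z$, and $W_u:=0$ otherwise. For $U\subseteq V$ let $Z^U$ be the set of nodes that reach the target without using an edge that leaves a node of $U$. Then $Z\cap U=\emptyset$ if and only if the target is not in $U$ and no live edge leads from $U$ to $Z^U$. In this case $Z=Z^U$. Conditioning on $Z^U$ shows that $\E\prod_{u\in U}W_u\le1$. Now let $J:=|Z\cap B|$ and $\lambda\in(0,1)$. Expanding the product on the right gives
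\begin{equation}\label{eq:wald}
  \E\Big[(1-\lambda)^J\prod_{u\in B}(1+\lambda O_u)\Big]=\E\prod_{u\in B}(1-\lambda+\lambda W_u)\le1 .
\end{equation}

Let $X:=\sum_{u\in B}\min\{O_u,\rho\}$, and let $j\ge1$ be real. We use \eqref{eq:wald} twice. For $\lambda=1/(j+1)$ we have $(1-\lambda)^J\ge1/e$ when $J\le j$, and the product on the left is at least $\lambda X$. Hence $\E[X;J\le j]\le e(j+1)$. For $\lambda=1/(2\rho)$ we use $1-s\ge e^{-2s}$ and $1+s\ge e^{s/2}$ on $[0,\frac12]$ to get $\E\exp\big(\frac{X-4J}{4\rho}\big)\le1$. Since $s_+\le e^s$, this implies
\[
   \E\big(X-4J-4\rho\ln(4\rho)\big)_+\le1 .
\]
Together with Markov's inequality for $J$, the two bounds give
\[
  \E[X;\Ev_S]\le e(j+1)+1+\Big(4+\frac{4\rho\ln(4\rho)}j\Big)\E[J;\Ev_S].
\]
By Lemma~\ref{lem:good}(a), $\E[J;\Ev_S]\le2|B|/k$. As $\ln(4\rho)\le L$, it remains to choose $j=1+\sqrt{\rho L|B|/k}$.
\end{proof}

For $1\le|B|\le k$ we write $O_B:=\sum_{u\in B}O_u$ and
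\begin{equation}\label{eq:b}
   b(S,B):=\E\Big[\Big(\sum_{u\in B}\min\big\{O_u,\tfrac k{|B|}\big\}\Big)^{1/2};\ \Ev_S\Big].
\end{equation}

\begin{corollary}\label{cor}
For good $S$ and $1\le|B|\le k$,
\[
  \sum_{u\in B}Q_u(S)\lesssim\frac{L^4}k\qquad\text{and}\qquad
  \E\big[\sqrt{O_B};\Ev_S\big]\lesssim b(S,B)+L^{3/2}\sqrt{\frac{|B|}k}.
\]
\end{corollary}

\begin{proof}
Let $\bar\rho$ be the power of two in $[k^2,2k^2)$. Split the range of $O_u$ into $I_1:=[0,1]$, the intervals $I_\rho:=(\rho/2,\rho]$ for $\rho=2,4,\ldots,\bar\rho$, and $I_\infty:=(\bar\rho,\infty)$. These are at most $L$ classes. Define $z_e^\rho$ like $z_e$ with the additional condition $O_u\in I_\rho$, and let $Q_u^\rho:=\sum_{e\text{ from }u}r_e(z_e^\rho)^2$. Then $Q_u\le L\sum_\rho Q_u^\rho$, so for the first claim it suffices to show $\sum_{u\in B}Q_u^\rho\lesssim L^2/k$ for each class.

For $\rho=\infty$, \eqref{eq:odds} and $\E O_u\le1$ give $\sum_er_ez_e^\rho\le1$ and $z_e^\rho\le k^{-2}$. Thus $Q_u^\infty\le k^{-2}$. For finite $\rho$ write $w_u:=w_u(S,\rho)$. By \eqref{eq:odds}, $\sum_er_ez_e^\rho\le w_u$, so that $Q_u^\rho\le2w_u/k$. With Lemma~\ref{lem:boundary} this settles $\rho=1$. For $\rho\ge2$ we also have $z_e^\rho\le2w_u/\rho$, and hence
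\[
   Q_u^\rho\le2\min\{w_u/k,\ w_u^2/\rho\}.
\]
By Lemma~\ref{lem:boundary}, the $j$-th largest $w_u$ in $B$ is $\lesssim\max\{1/j,\sqrt{\rho L/(kj)}\}$. Whichever term is larger, this node has $Q_u^\rho\lesssim L/(kj)$. Summing over $j\le k$ proves the first claim.

For the second claim, note that
\[
  \E\big[\sqrt{O_B};\Ev_S\big]\le b(S,B)+\sum_{u\in B}\E\big[\sqrt{O_u};\ \Ev_S,\ O_u>k/|B|\big].
\]
The class $I_\infty$ contributes at most $|B|/k$ to the sum. A finite class contributes only if $\rho>k/|B|$, and then at most $\sqrt{2/\rho}\,\sum_{u\in B}w_u(S,\rho)\lesssim\sqrt{L|B|/k}$.
\end{proof}

\section{Algorithm}

The algorithm \ppe\ (Algorithm~\ref{alg}) treats seed sets as arms and eliminates them in phases, as in \cite{emm}. It does not try the arms one by one. Each phase collects a single pool that is large enough for all remaining seed sets. A \textit{sweep} consists of playing $\lceil n/k\rceil$ fixed seed sets that cover $V$, so it observes every node at least once. The run is cut off after $T$ rounds.

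\begin{algorithm}[!ht]
\caption{Pooled Path Elimination (\ppe)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $k$, horizon $T$, confidence $\delta$
\STATE Set $N_*:=16k^3L^2$. Perform $2N_*$ sweeps and compute $\hat f_0$, $\hat\pi$, $\hat b$.
\STATE Let $\F_1$ contain the seed sets $S$ with $\hat f_0(S)\ge\max_{S'}\hat f_0(S')-\frac1{2k}$.
\FOR{phases $i=1,2,\ldots$}
\STATE Set $M=M_i:=2^{i-1}N_*$, \ $\beta:=12kL/M$, \ $\bar\pi_S(u):=\hat\pi_S(u)+\beta$.
\STATE Choose a shortest list $S^1,\ldots,S^\tau$ from $\F_i$, repetitions allowed, such that the counts $N_u:=N_*+\lfloor\sum_j\bar\pi_{S^j}(u)\rfloor$ satisfy \eqref{eq:A1} and \eqref{eq:A2}.
\STATE Play each entry four times. Then sweep until each $u$ has $N_u$ observations from this phase. The first $N_u$ of them form the pool.
\FOR{each $S\in\F_i$}
\STATE Build the sample path of $S$. Let $M\hat\pi_S(u)$ be the number of its first $M$ cascades in which $u$ is active. Set $\hat f_i(S):=f(S;\hat p)$.
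\ENDFOR
\STATE Let $\F_{i+1}$ contain the $S\in\F_i$ with $\hat f_i(S)\ge\max_{S'\in\F_i}\hat f_i(S')-2\veps_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initial estimates are computed as follows. For $j\le N_*$, the $j$-th observations of all nodes form a live graph. With a fresh random target it gives an independent copy $Z_j$ of $Z$. Let $\hat\pi_S(u)$ be the fraction of these graphs in which $S$ reaches $u$, and $\hat f_0(S)$ the fraction of the $Z_j$ that meet $S$. Let $\hat q_u(Y)$ be the fraction of the next $N_*$ observations of $u$ that contain an edge into $Y$. Then $\hat b(S,B)$ is defined by \eqref{eq:b}, with $\hat q_u$ in place of $q_u$ and the average over the $Z_j$ in place of the expectation. Infinite odds are allowed here.

The counts have to satisfy, for all $S\in\F_i$,
\begin{align}
 \sum_u\frac{\bar\pi_S(u)}{N_u}&\le\frac1{4M},\label{eq:A1}\\
 \hat b(S,B)^2&\le\frac{\max_{u\in B}N_u}{kM}\quad\text{for all }B\subseteq\{u:\bar\pi_S(u)\ge\tfrac14\},\ 1\le|B|\le k.\label{eq:A2}
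\end{align}
The first condition makes all sample paths long. The second asks for additional observations of the nodes that matter most. Since $\bar\pi\ge\beta>0$, any sufficiently long list satisfies both. The elimination threshold is
\[
   \veps_i:=C_*L^{7/2}/\sqrt{kM_i},
\]
where $C_*$ is the sum of the absolute constants in Lemmas~\ref{lem:rem} and \ref{lem:lin} below.

By the proof of Lemma~\ref{lem:pool}, $f(S;\hat p)$ is essentially the sample path estimate averaged over all orders of the pool. The averaging is important. A single path of $M$ cascades can have an error of order $1/\sqrt M$, while we need $1/\sqrt{kM}$ for all seed sets at once.

\section{Regret Analysis}

\begin{theorem}\label{thm}
For all edge probabilities and all $1\le k\le n$, with probability at least $1-\delta$ the regret of \ppe\ satisfies
\[
   R_T\lesssim L^4\,n\sqrt{\frac{nT}k}+L^3\big(n^3+n^2k^2\big).
\]
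In particular, $R_T\lesssim L^4n\sqrt{nT/k}$ for $T\ge n^3k+nk^5$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\le n/64$ and $T\ge n/k$. For every algorithm there are edge probabilities, at most $2n$ of them positive, such that
\[
   \E R_T\ge\frac n{1100}\sqrt{\frac{nT}k}.
\]
\end{theorem}

Choosing $\delta=1/T$ turns Theorem~\ref{thm} into a bound on the expected regret. The two theorems thus determine the minimax regret up to logarithmic factors in the stated range.

The factor $1/\sqrt k$ arises as follows. All but $k$ nodes have $Q_u=\tilde O(1/k^2)$. The union bound over seed sets multiplies their variance by $\tilde O(k)$, which leaves $\tilde O(1/k)$. For the other nodes this union bound is too expensive. We take a union bound only over the possible sets $B$ of such nodes. The choice of $S$ for a given $B$ is then controlled by $b(S,B)$.

\subsection{Proof of Theorem~\ref{thm}}

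We may assume $N_*\le T$, since otherwise $R_T\le nN_*\lesssim L^2n^2k^2$. We will maintain that in each phase
\begin{equation}\label{eq:pi}
   \tfrac12\big(\pi_S(u)+\beta\big)\le\bar\pi_S(u)\le2\big(\pi_S(u)+\beta\big)\qquad\text{for all }S\in\F_i,\ u\in V.
\end{equation}
This holds whenever the estimates $\hat\pi_S(u)$ have the accuracy $\gamma$ of Lemma~\ref{lem:pool} for some number $M'\ge M/2$ of cascades. Indeed, in this case $\gamma\le\pi_S(u)/2+3kL/M'\le(\pi_S(u)+\beta)/2$.

\subsubsection{The initial estimates are accurate}

\begin{lemma}\label{lem:init}
With high probability, $\F_1$ contains an optimal seed set and only good seed sets, \eqref{eq:pi} holds in phase~$1$, and for all seed sets $S$ and all $B$ with $1\le|B|\le k$,
\begin{equation}\label{eq:bhat}
   \hat b(S,B)+\sqrt{|B|/k}\ \asymp\ b(S,B)+\sqrt{|B|/k}.
\end{equation}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|\hat f_0(S)-f(S)|\le\frac1{4k}$ for all of the at most $n^k$ seed sets. This gives the claim on $\F_1$. Lemma~\ref{lem:bern} gives \eqref{eq:pi}.

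The variable under the expectation in \eqref{eq:b} lies in $[0,\sqrt k]$. By Hoeffding's inequality its average over the $Z_j$ is within $1/\sqrt k$ of $b(S,B)$, for all of the at most $(2n)^{2k}$ pairs $(S,B)$. It remains to replace $q=q_u(Z_j)$ by $\hat q=\hat q_u(Z_j)$. Lemma~\ref{lem:bern} with $x=L$ and a union bound over $u$ and $j$ give $|\hat q-q|\le\frac12\big(\min\{q,1-q\}+\frac1k\big)$. Further, distinguishing $q\le\frac12$ from $q>\frac12$ shows that for $1\le\rho\le k$
\[
   \min\Big\{\frac q{1-q},\rho\Big\}+\frac1k\ \asymp\ \min\Big\{\frac{q+1/k}{1-q+1/k},\rho\Big\}.
\]
The right side changes by at most a constant factor when $q$ is replaced by $\hat q$. This proves \eqref{eq:bhat}.
\end{proof}

Call phase $i$ \textit{regular} if the conclusions of Lemma~\ref{lem:init} hold, $\F_i$ contains an optimal seed set, and \eqref{eq:pi} holds. In the next two parts we condition on the history before a regular phase. Then $\F_i$ and the counts are fixed, and the pool is fresh. By \eqref{eq:A1} and \eqref{eq:pi},
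\begin{equation}\label{eq:cover}
   \sum_u\frac{\pi_S(u)+\beta}{N_u}\le\frac1{2M}\qquad\text{for all }S\in\F_i .
\end{equation}
In particular $N_u\ge2M\pi_S(u)+2kL$, as required in Lemma~\ref{lem:pool}. We will often use that $kL/M\le1/\sqrt{kM}$, which follows from $M\ge N_*$.

\subsubsection{The estimates $\hat f_i$ are accurate}

In this part we assume $N_u\le T$ for all $u$, as otherwise the phase is never completed. Then also $M\le T$. Let $\eta_e:=\hat p_e-p_e$. We first use the sample paths to show that the error of $\hat f_i$ is almost linear in $\eta$.

\begin{lemma}\label{lem:rem}
With high probability, for all $S\in\F_i$,
\[
   \Big|f(S;\hat p)-f(S)-\sum_e\eta_e\,\partial_ef(S)\Big|\lesssim\frac1{\sqrt{kM}} .
\]
\end{lemma}

\begin{proof}
Fix $S$, and order the edges so that those leaving the same node are consecutive. Let $p^{<e}$ agree with $\hat p$ on the edges before $e$ and with $p$ on the others. Write $D_e:=\partial_ef(S;p^{<e})$ and $d_e:=\partial_ef(S)$. By multilinearity, the quantity to be bounded is $|\sum_e\eta_e(D_e-d_e)|$. This sum is a martingale if the bits of the pool are revealed edge by edge.

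For $e$ leaving $u$, let $\pi'(u)$ be the probability of $u\in A(S)$ under $p^{<e}$. It does not depend on which edge $e$ leaving $u$ we take. If $e$ is pivotal, then $u$ is active, $e$ ends in the set $Z'$ from the proof of Lemma~\ref{lem:good}(c), and no later edge from $u$ to $Z'$ is live. Under $p^{<e}$ the later edges have their true probabilities. Moreover, $\sum_ep_e\prod_{e'>e}(1-p_{e'})\le1$, where $e$ and $e'$ run over the edges from $u$ to $Z'$. Therefore
\begin{equation}\label{eq:piv}
   D_e\le\pi'(u)\qquad\text{and}\qquad\sum_{e\text{ from }u}p_eD_e\le\pi'(u).
\end{equation}
The same holds for $d_e$ with $\pi_S(u)$ in place of $\pi'(u)$.

We now apply Lemma~\ref{lem:pool}(b) in two ways. With $S$ and $M$ it gives $\pi'(u)\le2(\pi_S(u)+\beta)$ for all $u$. With $V$ in place of $S$ a cascade is a whole live graph, and the lemma applies with $N_*/4$ cascades. Let $\varphi$ be the fraction of targets for which $e$ is pivotal. We obtain $|D_e-d_e|\lesssim\sqrt{d_ekL/N_*}+kL/N_*$. Together with $|D_e-d_e|\le D_e+d_e$ this yields
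\[
   (D_e-d_e)^2\lesssim\frac{kL}{N_*}\,(D_e+d_e)\qquad\text{for all }e.
\]
On these events, \eqref{eq:cover} and \eqref{eq:piv} bound the sum of the conditional variances by
\[
   \sum_u\sum_{e\text{ from }u}\frac{p_e(D_e-d_e)^2}{N_u}\lesssim\frac{kL}{N_*}\sum_u\frac{\pi_S(u)+\beta}{N_u}\le\frac{kL}{N_*M}.
\]
They also show that each bit has a coefficient $|D_e-d_e|/N_u\le1/M$. The coefficients are predictable, so we may replace any larger one by zero. Lemma~\ref{lem:bern} with $x=kL$ then gives a bound of order $kL/\sqrt{N_*M}+kL/M\lesssim1/\sqrt{kM}$. We have used at most $4n^{k+2}$ events, and each fails with probability at most $(n+2)Te^{-kL}$.
\end{proof}

\begin{lemma}\label{lem:lin}
With high probability, for all $S\in\F_i$,
\[
   \Big|\sum_e\eta_e\,\partial_ef(S)\Big|\lesssim\frac{L^{7/2}}{\sqrt{kM}} .
\]
\end{lemma}

\begin{proof}
Edges with $p_e=1$ have $\eta_e=0$. For the others let $\xi_e:=\eta_e/(1-p_e)$. These variables are independent, and $\xi_e$ has variance $r_e/N_u$ if $e$ leaves $u$. Among the nodes with $\pi_S(u)>\frac12$, which include the seeds, let $B_S$ consist of the $k$ nodes with the largest $Q_u(S)$. By Lemma~\ref{lem:good}(d) and Corollary~\ref{cor}, $Q_u(S)\lesssim L^4/k^2$ for all $u\notin B_S$. By \eqref{eq:russo},
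\begin{equation}\label{eq:split}
  \sum_e\eta_e\partial_ef(S)=\sum_{e\text{ from }B_S}\xi_ez_e+\Big(\sum_{e\text{ not from }B_S}\xi_ey_e-\sum_{e\text{ from }B_S}\xi_e(z_e-y_e)\Big).
\end{equation}

\textit{The bracket.} By Lemma~\ref{lem:good}(a)--(c) and \eqref{eq:cover}, its variance is at most
\[
   \sum_{u\notin B_S}\frac{\pi_S(u)^2Q_u}{N_u}+\sum_{u\in B_S}\frac4{k^2N_u}\lesssim\frac{L^4}{k^2M}.
\]
Since $z_e\le1-p_e$, each bit has a coefficient of at most $2\pi_S(u)/N_u\le1/M$. Lemma~\ref{lem:bern} with $x=kL$ and a union bound over $S$ show that the absolute value of the bracket is $\lesssim L^{5/2}/\sqrt{kM}$.

\textit{The first sum.} Partition $B_S$ into at most $L$ sets, in each of which the counts differ by a factor of at most two. To bound the part belonging to such a set, fix any $B$ of size $j\in[1,k]$ with $N\le N_u\le2N$ for all $u\in B$. Let $\F_B$ contain the $S\in\F_i$ with $\pi_S(u)>\frac12$ for all $u\in B$. We may assume $\F_B\neq\emptyset$, so that $j/N\le2/M$ by \eqref{eq:cover}. Consider
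\[
   \Gamma_B:=\max_{S\in\F_B}\Big|\sum_{e\text{ from }B}\xi_ez_e(S)\Big|.
\]

We first bound its mean. Let $\xi(Z)$ be the sum of $\xi_e$ over the edges from $B\setminus Z$ to $Z$. The sum in $\Gamma_B$ equals $\E_Z[\xi(Z);\Ev_S]$, where $Z$ is independent of the pool. Fix a value of $Z$. By \eqref{eq:odds}, $\xi(Z)$ has variance at most $O_B/N$, each bit has a coefficient of at most $(1+O_B)/N$, and $|\xi(Z)|\le n^2(1+O_B)$. Let
\[
   t(Z):=\sqrt{2LO_B/N}+L(1+O_B)/N .
\]
By Lemma~\ref{lem:bern}, the mean of $(|\xi(Z)|-t(Z))_+$ over the pool is at most $2e^{-L}n^2(1+O_B)\le(1+O_B)/N$. Now
\[
   \Gamma_B\le\max_{S\in\F_B}\E_Z[t(Z);\Ev_S]+\E_Z\big(|\xi(Z)|-t(Z)\big)_+ ,
\]
and $\E O_B\le j$. For $S\in\F_B$, \eqref{eq:pi} shows that \eqref{eq:A2} applies to $(S,B)$. With \eqref{eq:bhat} and $j/N\le2/M$ we get $b(S,B)^2\lesssim N/(kM)$. So by Corollary~\ref{cor},
\[
  \E\Gamma_B\lesssim\sqrt{\frac LN}\,\max_{S\in\F_B}\E\big[\sqrt{O_B};\Ev_S\big]+\frac{Lj}N\lesssim\frac{L^2}{\sqrt{kM}} .
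\]

Next we apply Lemma~\ref{lem:tal} to the bits of the pool, with $x=jL$ and $a=1/N$. By Corollary~\ref{cor}, $v\lesssim L^4/(kN)$. Hence with probability at least $1-e^{-jL}$,
\[
   \Gamma_B\lesssim\frac{L^2}{\sqrt{kM}}+\sqrt{\frac{jL^5}{kN}}+\frac{jL}N\lesssim\frac{L^{5/2}}{\sqrt{kM}} .
\]
There are at most $n^j$ sets of size $j$, so a union bound covers all $B$. Adding the at most $L$ parts of $B_S$ bounds the first sum in \eqref{eq:split} as claimed.
\end{proof}

\subsubsection{Bounding the length of a phase}

Condition \eqref{eq:A1} alone can require a list of length of order $nM$. We show that \eqref{eq:A2} costs only a logarithmic factor more. The idea is to compare $b(S,B)$ with the values $w_u$ of \textit{other} good seed sets, for which Lemmas~\ref{lem:good} and \ref{lem:boundary} apply as well.

We use the argument behind the Kiefer--Wolfowitz theorem \cite{kw}, which serves a similar purpose in \cite{zjzj}. Let $g(S,y)\ge0$ and $c_y\ge0$, where $y$ ranges over a finite set. For a distribution $\mu$ on $\F_i$ write $g(\mu,y):=\E_{S\sim\mu}\,g(S,y)$. Then there is a $\mu$ with
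\begin{equation}\label{eq:kw}
   \sum_yc_y\frac{g(S,y)}{g(\mu,y)}\le\sum_yc_y\qquad\text{for all }S\in\F_i,
\end{equation}
where terms with $c_yg(S,y)=0$ are omitted. To see this, maximize $\sum_yc_y\ln g(\mu,y)$, summing only over the $y$ for which $c_yg(\cdot,y)$ is not identically zero. At the maximum, the derivative in the direction of any $S$ is nonpositive, which gives \eqref{eq:kw}.

\begin{lemma}\label{lem:length}
In a regular phase, $\tau\lesssim LnM$. With high probability, the sweeps of the phase take $\lesssim L^2(n^2+nk^2)$ rounds.
\end{lemma}

\begin{proof}
Apply \eqref{eq:kw} with $y$ ranging over the subsets of $V$, $c_y=\Prob\{Z=y\}$, and $g(S,y)=\ind\{S\cap y=\emptyset\}$. This gives a distribution $\nu$ on $\F_i$ with $\E[1/g(\nu,Z);\Ev_S]\le1$ for all $S\in\F_i$. Let $1\le|B|\le k$, and let $\rho$ be the power of two in $[k/|B|,2k/|B|)$. By the Cauchy--Schwarz inequality,
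\begin{equation}\label{eq:overlap}
   b(S,B)^2\le\E\Big[g(\nu,Z)\sum_{u\in B}\min\{O_u,\rho\}\Big]=\sum_{u\in B}\E_{S'\sim\nu}\,w_u(S',\rho).
\end{equation}

Call $u$ \textit{heavy} for $(S',\rho)$ if $w_u(S',\rho)>C\rho L/k$. Let $W$ be the sum of $w_u(S',\rho)$ over the set $U$ of heavy nodes. Lemma~\ref{lem:boundary} gives $W\lesssim1+\rho L|U|/k\le1+W/C$. So $W\lesssim1$ if the absolute constant $C$ is large enough. Define
\[
   c_u:=\frac1k+\sum_{\rho}\E_{S'\sim\nu}\big[w_u(S',\rho)\,\ind\{u\text{ is heavy for }(S',\rho)\}\big],
\]
where $\rho$ runs over the powers of two in $[1,2k)$. Then $\sum_uc_u\lesssim Ln/k$.

If $u$ is not heavy, there are two cases. For $\pi_{S'}(u)\le\frac12$ we have $w_u(S',\rho)\le4/k$ by Lemma~\ref{lem:good}(d). Otherwise $\bar\pi_{S'}(u)\ge\frac14$, and $w_u(S',\rho)\le4C\rho L\,\bar\pi_{S'}(u)/k$. Since $\rho/k<2/|B|$, we get from \eqref{eq:bhat} and \eqref{eq:overlap} that
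\begin{equation}\label{eq:bc}
   \hat b(S,B)^2\lesssim\sum_{u\in B}c_u+L\max_{u\in B}\bar\pi_\nu(u),
\end{equation}
where $\bar\pi_\nu(u):=\E_{S'\sim\nu}\,\bar\pi_{S'}(u)$.

Now apply \eqref{eq:kw} with $y=u$ ranging over the nodes, the weights $c_u$, and $g(S,u)=\bar\pi_S(u)$. Let $\mu$ be the average of the resulting distribution and $\nu$. Then $\bar\pi_\nu\le2\bar\pi_\mu$, and $\sum_uc_u\bar\pi_S(u)/\bar\pi_\mu(u)\lesssim Ln/k$ for all $S\in\F_i$. Using $c_u\ge1/k$ and \eqref{eq:bc}, we conclude that
\begin{equation}\label{eq:design}
   \sum_u\frac{\bar\pi_S(u)}{\bar\pi_\mu(u)}\lesssim Ln\qquad\text{and}\qquad
   \hat b(S,B)^2\lesssim\frac{Ln}k\max_{u\in B}\bar\pi_\mu(u)
\end{equation}
for all pairs $(S,B)$ that occur in \eqref{eq:A2}.

Draw a list of $\tau$ seed sets independently from $\mu$. As $\bar\pi\le2$, Lemma~\ref{lem:bern} shows that with positive probability $\sum_j\bar\pi_{S^j}(u)\ge\tau\bar\pi_\mu(u)/2-4L$ for all $u$. Such a list has $N_u\ge\tau\bar\pi_\mu(u)/2$. By \eqref{eq:design} it satisfies \eqref{eq:A1} and \eqref{eq:A2} if $\tau$ is a sufficiently large constant multiple of $LnM$.

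Finally, consider the list that the algorithm chooses. By Lemma~\ref{lem:bern}, with high probability playing it four times activates each $u$ at least $2\sum_j\pi_{S^j}(u)-2L$ times. By \eqref{eq:pi}, $N_u\le N_*+2\sum_j\pi_{S^j}(u)+2\beta\tau$. So at most $N_*+2\beta\tau+2L\lesssim L^2(k^3+nk)$ sweeps are needed, and each takes at most $2n/k$ rounds.
\end{proof}

\subsubsection{Summing over phases}

By Lemma~\ref{lem:init}, phase~1 is regular with high probability. Suppose that a regular phase $i$ is completed. By Lemmas~\ref{lem:rem} and \ref{lem:lin}, $|\hat f_i-f|\le\veps_i$ on $\F_i$. Hence $\F_{i+1}$ contains an optimal seed set, and all its members satisfy $f(S)\ge f^*-4\veps_i$. Lemma~\ref{lem:pool}(a) and a union bound over $S$ and $u$ show that with high probability \eqref{eq:pi} holds in phase $i+1$. This phase is then regular too.

A completed phase has $2M_i\le T$, so at most $\min\{L,T\}$ phases are started. We have used one high probability event for the initialization and four for each phase. All of them hold with probability at least $1-\delta$. In this case we bound $R_T/n$ in three parts.

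First, all sweeps together, including the initial ones, take $\lesssim L^3(n^2+nk^2)$ rounds. Second, the list of phase~1 consists of good sets and contributes $\lesssim LnN_*/k\lesssim L^3nk^2$. Third, the list of a phase $i\ge2$ is played for $\lesssim LnM_i$ rounds, and each of them contributes at most $4\veps_{i-1}\lesssim L^{7/2}/\sqrt{kM_i}$. Distinguishing whether $M_i$ is below or above $\bar M:=T/(Ln)$, the third part is of order at most
\[
   \sum_{i:M_i\le\bar M}L^{9/2}n\sqrt{\frac{M_i}k}+\frac{L^{7/2}\,T}{\sqrt{k\bar M}}\ \lesssim\ L^4\sqrt{\frac{nT}k}.
\]
Multiplying by $n$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We embed $k$ bandit problems into one network and use the change of measure argument of \cite{acfs}, in the spirit of \cite{abl}. Let $s:=\lfloor n/(4k)\rfloor\ge16$ and $\veps:=\frac1{12}\sqrt{s/T}\le\frac1{12}$.

The network has $k$ groups of $4s$ nodes, and all other nodes are isolated. A group consists of $s$ \textit{candidates} and three \textit{gates}, and each gate has edges of probability~1 to $s-1$ leaves of its own. Each candidate has edges of probability~1 to the first two gates of its group, and an edge of probability $\frac12$ to the third. For one \textit{special} candidate per group, chosen uniformly and independently, the latter probability is $\frac12+\veps$ instead.

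The special candidate alone activates $\sigma:=1+\frac52s+\veps s$ nodes in expectation. If a group receives $j$ seeds, its expected number of active nodes is at most
\[
   \sigma+2s(j-1)-\veps s\,\ind\{\text{the special candidate is not seeded}\}.
\]
For $j\le1$ this is immediate, and for $j\ge2$ at most $3s+j$ nodes are active. An isolated seed activates $1\le2s$ nodes. Summing over the groups shows that $nf^*=k\sigma$, and that each round incurs a regret of at least $\veps s$ for each special candidate that is not seeded.

Fix a group, and fix the special candidates of all other groups. List the seedings of candidates of this group chronologically, breaking ties in a fixed order. Let $K_c\le T$ be the number of the first $4T$ seedings that go to $c$. We write $\E_c$ for the expectation when $c$ is special, and $\E_0$ when the group has no special candidate.

The value $K_c$ is determined before the learner sees the outcome of the round that contains the $4T$-th seeding. Until then $c$ is observed at most $K_c$ times, as candidates have no incoming edges. Each such observation contributes at most $4\veps^2$ to the Kullback--Leibler divergence between the two cases. By Pinsker's inequality,
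\[
   \E_cK_c\le\E_0K_c+T\sqrt{2\veps^2\,\E_0K_c}.
\]
Since $\sum_cK_c\le4T$, the average of the right side over $c$ is at most $4T/s+T\veps\sqrt{8T/s}\le T/2$.

There are $kT$ seedings in total, so at most $k/4$ groups receive more than $4T$ of them. The expected number of seedings of special candidates is therefore at most $kT/2+kT/4$. Averaged over the choice of the special candidates, the expected regret is at least $\veps s\,kT/4=ks\sqrt{sT}/48$. The theorem follows from $s\ge n/(8k)$. \qed

\section{Discussion and Conclusion}

The dependence of the minimax regret on the budget is $1/\sqrt k$ once the horizon exceeds a polynomial in $n$. Our bounds do not match for shorter horizons. The lower bound holds from $T=n/k$ on, while the sweeps add a term of order $n^3+n^2k^2$ to the upper bound. We have also made no attempt to optimize the logarithmic factors.

It is open whether a polynomial time algorithm can achieve the same rate against a fraction $1-1/e$ of the optimum. The exchange argument of Lemma~\ref{lem:good}(a) needs only local optimality, which may help here. That argument does use that every node can be seeded, so the proof does not cover a restricted set of possible seeds. Finally, with node-level feedback the observations of single nodes are not available, and it is not clear how to build the sample paths.

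\end{document}
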